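# Nearly Optimal Orderings for Group Relaxation of Stieltjes Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Group relaxation ordered by the residuals is compared with the best of all orderings. The matrix is assumed symmetric positive definite with non-positive off-diagonal elements, the groups form a fixed partition, and the relaxations are exact.

If the initial residual is of one sign, the residual ordering obtains the fraction $1-\eta$ of the digits that any ordering gains in the energy norm with work $k$, and it does so with work $O(k\log(1/\eta))$. The constant is independent of the matrix, the groups, their costs and the accuracy. For residuals of mixed sign the comparison is with the problem whose initial residual is the absolute value of the given one. No deterministic rule that sees only the residuals and the diagonal blocks can improve the order $\log(1/\eta)$.

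For the same class, the best convergence rate attainable from all initial vectors is determined up to an absolute constant by a convex program. The residual ordering attains this rate up to an absolute constant.

## Contents

1. Introduction
2. Notation and Definitions
3. Main Theorem
4. Remarks
5. Other Steering Rules
6. Convergence Rate
7. Examples

Bibliography

## 1. Introduction

Let $A$ be a real symmetric positive definite matrix, and suppose that

$$Au=b \tag{1.1}$$

is to be solved by group relaxation. At each step a group of unknowns is changed so that its own equations hold. Schechter [1], extending work of Temple [2] and Ostrowski [3], proved convergence when the group with the largest residual is always selected. He called this a residually ordered process (r.o.p.).

In Section 7 of [1] he posed the problem of choosing a given number of steps so as to remove the most energy from the error. He likened it to an assignment problem and left it open. The question behind it is how much is lost by taking the step that is best at the moment instead of planning the whole computation.

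Later estimates for residual orderings, such as those of Griebel and Oswald [4], Nutini et al. [5], [6], and Frommer and Szyld [7], bound the contraction in terms of the matrix and compare it with bounds for random or cyclic orderings. They do not limit what a planned ordering can do. For the related problem of spreading mass by point relaxations, lower bounds valid for all orderings were found by Paterson et al. [8] on the line. Florescu, Peres and Rácz [9] treated $\mathbb Z^d$ and other families of graphs, and showed the greedy rule to be of optimal order on $\mathbb Z^d$. To my knowledge no such comparison has been published for group relaxation.

We treat exact relaxations, an arbitrary fixed partition, and Stieltjes matrices, a class that includes the discrete Laplacian. Theorem 1 shows that for a residual of one sign a constant multiple of the work buys any fixed fraction of the digits gained by the best ordering. Theorem 2 shows that the dependence on this fraction is the best possible for a deterministic rule steered by the residuals. Theorem 3 determines the optimal convergence rate up to a constant and shows that the r.o.p. attains it, up to a constant, from every initial vector.

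Over-relaxation is not covered by these three theorems. By Young's theory [10] it can change the order of the rate.

## 2. Notation and Definitions

Inequalities between vectors, the absolute value $|v|$, the positive part $v_+$, the maximum $\vee$ and the minimum $\wedge$ are taken componentwise. The letter $C$ denotes absolute constants, which we do not try to make small.

Unless the contrary is stated, $A$ is a *Stieltjes matrix*: it is symmetric positive definite and $a_{ij}\le0$ for $i\ne j$. The indices are partitioned into groups $g$. We write $A=D-B$, where $D$ consists of the diagonal blocks $A_{gg}$. Then $B\ge0$, and it is classical that $A^{-1}\ge0$, that $D^{-1}\ge0$, and that $D^{-1}B$ has spectral radius less than one [11].

The initial guess is taken to be $0$, so that $b$ is the initial residual. For $r=b-Au$ the energy of the error is

$$E(u)=V(r)=r\cdot A^{-1}r .$$

Each group has the pair of dual norms

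$$\|v\|_g^2=v_g\cdot A_{gg}v_g,\qquad \|r\|_{g*}^2=r_g\cdot A_{gg}^{-1}r_g .$$

*Relaxing* $g$ adds $v_g=A_{gg}^{-1}r_g$ to $u_g$. This lowers the energy by $\|v\|_g^2=\|r\|_{g*}^2$.

Each group has a cost $c_g>0$. The *work* of a sequence of relaxations is the sum of their costs. We denote by $V_k^*(b)$ the least energy that can be reached from the residual $b$ with work at most $k$. For unit costs, finding $V_k^*(b)$ is Schechter's problem for exact relaxations.

Put

$$\rho(r)=\max_g \|r\|_{g*}/\sqrt{c_g}.$$

A process is an *r.o.p. with parameter* $\tau$, $0<\tau\le1$, if the group relaxed at each step satisfies

$$\|r\|_{g*}^2\ge\tau\,c_g\,\rho(r)^2 . \tag{2.1}$$

We use three order properties.

**(a)** A relaxation multiplies the residual by a non-negative matrix. Hence the relation $|r|\le\bar r$ persists when the same groups are relaxed in both problems. It implies $V(r)\le V(\bar r)$ and $\|r\|_{g*}\le\|\bar r\|_{g*}$.

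**(b)** A relaxation replaces $u_g$ by $A_{gg}^{-1}(b+Bu)_g$, and so preserves inequalities between iterates.

**(c)** Call $w$ a *subsolution* if $b-Aw\ge0$. A relaxation takes a subsolution to a larger one, and the maximum of two subsolutions is a subsolution. For all $u,w$,

$$E(u)-E(w)=2(b-Aw)\cdot(w-u)+(w-u)\cdot A(w-u). \tag{2.2}$$

If $w$ is a subsolution and $u\le w$, the first term on the right is non-negative.

## 3. Main Theorem

**Theorem 1.** *Let $A$ be a Stieltjes matrix, with any partition and any costs. Let $b$ be arbitrary, $k>0$ and $0<\eta\le\frac12$. Every residual $r$ which an r.o.p. with parameter $\tau$ reaches from $b$ after work at least $C\tau^{-2}k\log(1/\eta)$ satisfies*

$$V(r)\le V(|b|)^{\eta}\;V_k^*(|b|)^{1-\eta}. \tag{3.1}$$

*In particular, if $b\neq0$ is of one sign, then*

$$\log\frac{V(b)}{V(r)}\ \ge\ (1-\eta)\log\frac{V(b)}{V_k^*(b)} .$$

The proof rests on four lemmas. The first limits the progress possible from a small residual. The second and third show that a successful ordering forces an inequality on the quadratic form of $A$. The fourth applies this inequality to vectors built from the r.o.p.

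**Lemma 1.** *If $r$ is obtained from $b$ by any relaxations, then*

$$V_k^*(|r|)\le V_k^*(|b|),\qquad V(r)\le V_k^*(|b|)+4k\rho(r)^2. \tag{3.2}$$

*Proof.* Apply the same relaxations to the problem with right side $|b|$. They give a subsolution $\bar u\ge0$ whose residual is at least $|r|$. By (b) and (c), an optimal ordering for $|b|$ ends with no more energy when started from $\bar u$ than when started from $0$. With (a) this gives the first inequality.

Now let steps $v_s$ on groups $g_s$, of total work at most $k$, be taken from $r$, and let them lower the energy by $\Delta=\sum\|v_s\|_{g_s}^2$. Then

$$\Delta\le2r\cdot\sum v_s\le2\rho(r)\sum\sqrt{c_{g_s}}\,\|v_s\|_{g_s}\le2\rho(r)\sqrt{k\Delta}.$$

Thus $V(r)\le V_k^*(r)+4k\rho(r)^2$. Finally $V_k^*(r)\le V_k^*(|r|)$ by (a). ∎

In the next two lemmas $b\ge0$, and $0=y_0\le y_1\le\dots\le y_\ell=y$ are the iterates of an arbitrary ordering $g_1,\dots,g_\ell$. We write $v_s=y_s-y_{s-1}$ and $r=b-Ay$. The vector $Dv_s$ is the residual removed from $g_s$ at step $s$, so $Dv_s\ge0$.

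**Lemma 2.** *Let $\xi\ge0$, and let $q_s$ be vectors supported in $g_s$ such that*

$$0\le q_s\le Dv_s,\qquad q_s\le\big(B\xi-B(y-y_s)\big)_+ .$$

*Then*

$$\sum_s v_s\cdot q_s\le2r\cdot\xi+\xi\cdot A\xi. \tag{3.3}$$

*Proof.* Put $z=y-\xi$. By (2.2) the right side of (3.3) is $E(z)-E(y)$. For $0\le s\le\ell$ let

$$w_s=y_s\vee z,\qquad H_s=w_s-y_s,\qquad d_s=w_s-w_{s-1},$$

where $w_{-1}=z$. For $s\ge1$ let $a_s=H_{s-1}-H_s$. Then $v_s=d_s+a_s$, and both terms are non-negative and supported in $g_s$.

The non-negative vectors $d_s$ and $H_s$ have disjoint supports, so $d_s\cdot DH_s\le0$. Since $b-Ay_s\ge0$, it follows from (2.2) that

$$E(w_{s-1})-E(w_s)\ge d_s\cdot Ad_s+2d_s\cdot BH_s\qquad(0\le s\le\ell).$$

Sum over $s$, using $w_\ell=y$, $H_s=\sum_{t>s}a_t$ and the symmetry of $B$. This gives

$$E(z)-E(y)\ge\sum_{s\ge1}\Big(\|d_s\|_{g_s}^2+2a_s\cdot B(w_{s-1}-z)\Big).$$

The diagonal blocks of $B$ vanish, so on $g_s$ we have

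$$B(w_{s-1}-z)=B(w_s-z)\ge\big(B(y_s-z)\big)_+\ge q_s .$$

It remains to show that $v_s\cdot q_s\le\|d_s\|_{g_s}^2+2a_s\cdot q_s$. From $0\le q_s\le Dv_s$ and $D^{-1}\ge0$ we get $\|q_s\|_{g_s*}^2\le v_s\cdot q_s$. Therefore

$$v_s\cdot q_s=a_s\cdot q_s+d_s\cdot q_s\le a_s\cdot q_s+\tfrac12\|d_s\|_{g_s}^2+\tfrac12v_s\cdot q_s ,$$

which is the required inequality. ∎

**Lemma 3.** *Let $k_g$ be the number of times the ordering relaxes $g$. Let $m\ge1$ be an integer, and put $\lambda_g=m/k_g$ when $k_g>0$. If $\xi\ge0$ and*

$$0\le\varphi\le Dy,\qquad\varphi\le(B\xi-2^mr)_+,$$

*then*

$$\sum_{k_g>0}\lambda_g2^{\lambda_g/4}\|\varphi\|_{g*}^2\le C\big(\xi\cdot A\xi+4^mV(r)\big). \tag{3.4}$$

*Proof.* For $1\le j\le m$ define $q_s^j$ on $g_s$ by

$$q_s^j=\big(D(y-y_{s-1})\wedge2^{-j}\varphi\big)-\big(D(y-y_s)\wedge2^{-j}\varphi\big).$$

Then $0\le q_s^j\le Dv_s$ and $q_s^j\le(2^{-j}\varphi-D(y-y_s))_+$.

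The residual of $y_s$ vanishes on $g_s$, so $B(y-y_s)=r+D(y-y_s)$ there. Wherever $\varphi>0$ we also have $2^{-j}\varphi\le2^{-j}B\xi-r$. Hence Lemma 2 applies to the $q_s^j$ with the vector $2^{-j}\xi$. Put

$$G_g^j=4^j\sum_{s:\,g_s=g}v_s\cdot q_s^j,\qquad G_g=\sum_{j=1}^mG_g^j .$$

Since $2^{j+1}r\cdot\xi\le4^jV(r)+\xi\cdot A\xi$, we obtain

$$\sum_gG_g\le2m\big(\xi\cdot A\xi+4^mV(r)\big). \tag{3.5}$$

Fix $g$ with $k_g>0$, and let $s$ run over its $k_g$ steps. Put $p_s^j=2^jq_s^j$ and $I=\|\varphi\|_{g*}$. Because $\varphi\le Dy$, the sum $\sum_sp_s^j$ telescopes to $\varphi_g$ for every $j$.

The inner product $\langle p,p'\rangle=p\cdot A_{gg}^{-1}p'$ is non-negative on non-negative vectors. Together with $A_{gg}^{-1}q_s^i\le v_s$, this gives

$$\sum_s\langle p_s^j,p_s^j\rangle\le I^2,\qquad\sum_s\langle p_s^i,p_s^j\rangle\le2^{i-j}G_g^j\quad(i\le j). \tag{3.6}$$

For any $J\subset\{1,\dots,m\}$, Schwarz's inequality yields

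$$|J|^2I^2\le k_g\sum_s\Big\|\sum_{j\in J}p_s^j\Big\|_{g*}^2 . \tag{3.7}$$

If $\lambda_g<2$, take $J=\{1,\dots,m\}$ and use the second part of (3.6). Then $m^2I^2\le3k_gG_g$, that is, $\lambda_gI^2\le3G_g/m$.

If $\lambda_g\ge2$, put $d=\lfloor\lambda_g/2\rfloor$ and take $J=\{d,2d,\dots,2k_gd\}$. Use the first part of (3.6) for the diagonal terms of (3.7) and the second part for the others. Then

$$4k_g^2I^2\le k_g\big(2k_gI^2+4\cdot2^{-d}G_g\big),$$

so that $\lambda_gI^2\le4\lambda_g^22^{-\lambda_g/2}G_g/m$.

In both cases $\lambda_g2^{\lambda_g/4}I^2\le CG_g/m$, and (3.4) follows from (3.5). ∎

We now return to residuals of arbitrary sign.

**Lemma 4.** *Let $\theta>0$ and let $m\ge1$ be an integer. Suppose that*

$$V_k^*(|b|)\le k\theta^2,\qquad\rho(b)\le16^m\theta .$$

*Then an r.o.p. with parameter $\tau$, started from $b$, reaches a residual with $\rho\le4^m\theta$ after work at most $C\tau^{-2}k$.*

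*Proof.* Consider any initial run of steps, each taken from a residual with $\rho>4^m\theta$. Let $W$ be its work and $F$ the set of groups it relaxes. It suffices to show that $W\le C\tau^{-2}k$.

For the right side $|b|$, let $y$ be the result of an optimal ordering of work at most $k$, and let $r^y=|b|-Ay$. Define $k_g$ and $\lambda_g$ as in Lemma 3. Thus $\sum c_gk_g\le k$.

*Step 1. The excess over $y$.* Let $\bar u_t$ be the iterates obtained by applying the groups of our run to the right side $|b|$, and let $\bar u$ be the last of them. Put

$$e=r^y+B(\bar u-y)_+ .$$

Then $e\ge r^y\ge0$ and

$$|b|+B\bar u\le Dy+e. \tag{3.8}$$

The subsolutions $y\vee\bar u_t$ increase from $y$ to $y\vee\bar u$, one group at a time. Continue by relaxing each group of $F$ once, and call the result $y+o$.

By (2.2), the squared norms of all these increments have sum at most $V(r^y)\le k\theta^2$. Their costs have sum at most $2W$. On each $g\in F$ the final relaxation gives $Do\ge e$, so that $\|e\|_{g*}\le\|o\|_g$. The triangle and Schwarz inequalities now give

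$$\sum_{g\in F}\sqrt{c_g}\,\|e\|_{g*}\le\theta\sqrt{2kW}. \tag{3.9}$$

*Step 2. Phases.* Let $\theta_t$ be the least value of $\rho$ among the residuals from which steps $1,\dots,t$ are taken. Put $h_p=2^p\theta$. For $2m\le p<4m$, *phase* $p$ consists of the steps with $h_p<\theta_t\le2h_p$. The phases occur in order of decreasing $p$, and empty phases are omitted from all sums.

Phase $p$ starts from a residual $r^p$ with $\rho(r^p)\le2h_p$. Let $F_p$ be the set of groups it relaxes. Measure the displacement $X$ of the iterate from the start of the phase. Let $X^p$ be its final value, let $Z^p$ be the componentwise maximum of $|X|$ during the phase, and put $\psi^p=BZ^p$.

By (a), each step of the run is bounded in absolute value by the corresponding step of $\bar u_t$. Hence $Z^p\le\bar u$, and (3.8) gives

$$\psi^p\le Dy+e. \tag{3.10}$$

Immediately after $g$ is relaxed in phase $p$, we have

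$$A_{gg}X_g=r_g^p+(BX)_g . \tag{3.11}$$

Thus $\|X^p\|_g\le\|r^p\|_{g*}+\|\psi^p\|_{g*}$ for $g\in F_p$. The phase lowers the energy by at least $\tau h_p^2$ times its work. It lowers it by at most

$$2r^p\cdot X^p\le4h_p\sum_{g\in F_p}\sqrt{c_g}\,\|X^p\|_g .$$

Therefore

$$\tau W\le4(P+Q), \tag{3.12}$$

where

$$P=\sum_p\sum_{g\in F_p}\frac{\sqrt{c_g}\,\|r^p\|_{g*}}{h_p},\qquad Q=\sum_p\sum_{g\in F_p}\frac{\sqrt{c_g}\,\|\psi^p\|_{g*}}{h_p}.$$

*Step 3. Test vectors.* Fix $p$. On the groups of $F_p$ put $f=|D^{-1}r^p|$ and $Y=D^{-1}\psi^p$, and let both vanish elsewhere. Let $\xi^p=f+Y$.

By (3.11), $Z^p\le\xi^p$. Consequently $Y\cdot DY=Y\cdot BZ^p\le\xi^p\cdot B\xi^p$, and so

$$\xi^p\cdot A\xi^p\le f\cdot Df+2f\cdot DY .$$

Taking absolute values does not increase $\|\cdot\|_g$, since $A_{gg}$ has non-positive off-diagonal elements. Hence $\|f\|_g\le2h_p\sqrt{c_g}$. Summing over the phases, we find

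$$\sum_p\xi^p\cdot A\xi^p/h_p^2\le4W+4Q. \tag{3.13}$$

Put $\varphi^p=(\psi^p-2^me)_+$ and $I_{gp}=\|\varphi^p\|_{g*}/h_p$. By (3.10), $\varphi^p\le Dy$. In particular $I_{gp}=0$ if $k_g=0$. Also $\varphi^p\le(B\xi^p-2^mr^y)_+$. Lemma 3, (3.13) and the bound $\sum_p4^m\theta^2/h_p^2\le1$ give

$$\sum_p\sum_{k_g>0}\lambda_g2^{\lambda_g/4}I_{gp}^2\le C(W+Q+k).$$

There are at most $2m$ phases, so $\sum_p\sum_{k_g>0}c_g/\lambda_g\le2k$. By Schwarz's inequality,

$$S:=\sum_p\sum_{k_g>0}\sqrt{c_g}\,2^{\lambda_g/8}I_{gp}\le C\sqrt{k(W+Q+k)}. \tag{3.14}$$

From the definition of $\varphi^p$,

$$\|\psi^p\|_{g*}\le h_pI_{gp}+2^m\|e\|_{g*}. \tag{3.15}$$

Put $\Omega=2^mh_{2m}^{-1}\sum_{g\in F}\sqrt{c_g}\,\|e\|_{g*}$. By (3.9),

$$m\Omega\le m2^{-m}\sqrt{2kW}\le\sqrt{kW}.$$

By (3.15), $Q\le S+2m\Omega$. With (3.14) this implies $Q\le C(W+k)$, and hence

$$S+Q\le C\big(k+\sqrt{kW}\big). \tag{3.16}$$

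*Step 4. Estimate of $P$.* We divide the pairs $(g,p)$ with $g\in F_p$ into three classes.

(i) $k_g=0$. On such a group $y$ vanishes. Since $D\bar u_t\ge0$, property (a) and (3.8) give $|r^p|\le|b|+B\bar u\le e$ there. These pairs contribute at most $2m\Omega$.

(ii) $k_g>0$, and $g$ is relaxed in no phase $q$ with $p<q\le p+\lambda_g/8$. For a given $g$, any two such values of $p$ differ by more than $\lambda_g/8$. Their number is therefore at most $1+16k_g\le17k_g$. Each contributes at most $2c_g$, and the total is at most $34k$.

(iii) The remaining pairs. Let $p'$ be the least $q>p$ with $g\in F_q$, so that $p'-p\le\lambda_g/8$. The residual on $g$ was zero after its last relaxation in phase $p'$. Hence

$$|r^p|\le2\sum_{p<q\le p'}\psi^q\quad\text{on }g .$$

In this sum $h_q/h_p\le2^{\lambda_g/8}$, and for a given $g$ the intervals $(p,p']$ are disjoint. By (3.15) these pairs contribute at most $2S+4m\Omega$.

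Adding the three classes and using (3.12) and (3.16), we obtain $\tau W\le C(k+\sqrt{kW})$. Thus $W\le C\tau^{-2}k$. ∎

*Proof of Theorem 1.* Assume $b\ne0$ and put $V_0=V(|b|)$. Let $\sigma>0$ satisfy $V_k^*(|b|)\le\sigma\le V_0$, and put

$$H=V_0/\sigma,\qquad\theta=\sqrt{\sigma/k}.$$

We show that $V\le\sigma H^\eta$ after the stated work. Letting $\sigma$ decrease to $V_k^*(|b|)$ then gives (3.1).

While $\rho^2>V_0/k$, each unit of work removes at least $\tau V_0/k$ of the energy. So after work at most $k/\tau$ we reach $\rho\le\sqrt H\,\theta$.

Let $m_0$ be the least of the numbers $1,2,4,\dots$ with $16^{m_0}\ge\sqrt H$. Let $m_1$ be the largest of these numbers not exceeding $\max(1,\eta m_0/2)$. By Lemma 1, every residual of the process satisfies $V_k^*(|r|)\le k\theta^2$. Since $4^m=16^{m/2}$, we may apply Lemma 4 successively with $m=m_0,m_0/2,\dots,m_1$.

There are at most $1+\log_2(4/\eta)$ applications. After them $\rho\le4^{m_1}\theta$, and (3.2) gives

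$$V\le\sigma\,(1+4\cdot16^{m_1}).$$

If $\eta m_0\ge2$, then $m_0>1$, and its minimality gives $16^{m_0}<H$. In that case $1+4\cdot16^{m_1}\le16^{2m_1}\le H^\eta$, and we are done.

Otherwise $m_1=1$, and

$$V-\sigma\le\sigma\min(64,H-1)\le16\,\sigma\log H .$$

By (2.1) and (3.2), a step of cost $c$ multiplies $(V-\sigma)_+$ by at most $\exp(-\tau c/4k)$. Further work $4k\tau^{-1}\log(16/\eta)$ therefore yields $V\le\sigma(1+\eta\log H)\le\sigma H^\eta$. ∎

## 4. Remarks

**Remark 1.** With unit costs and a fixed partition, the changing norms of [1] are covered by (2.1). Suppose their equivalence constants $\tau_p$, defined in (2.13) of [1], are at least $\tau'$, and the eigenvalues of all $A_{gg}$ lie in $[\alpha,\beta]$. Then one may take $\tau=\tau'\alpha/\beta$.

For the five-point Laplacian on a rectangle, with lines as groups and the Euclidean norm, this gives $\tau=1/3$ on every mesh. This is the process of Section 8 of [1].

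**Remark 2.** Let $b\ge0$ and $V_k^*(b)=\varepsilon V(b)$ with $0<\varepsilon\le\frac14$. The choice $\eta=1/\log_2(1/\varepsilon)$ shows that the r.o.p. reaches the energy $2V_k^*(b)$ once its work exceeds $C\tau^{-2}k\log\log(1/\varepsilon)$. The process needs no knowledge of $k$ or $\varepsilon$.

The estimate in the last paragraph of Section 3 is of the kind familiar from greedy maximization of submodular functions [12]. By itself it would give only $k\log(1/\varepsilon)$, and no comparison of convergence rates.

**Remark 3.** A weaker comparison holds for every symmetric positive definite $A$, every $b$ and every family of groups, overlapping or not. It also allows approximate relaxations in the competing process.

Take unit costs and $\tau=1$, and let the first $k$ steps of the r.o.p. remove the energy $\Delta$. Let another process remove $\Delta'$ in $k$ steps, each differing from the exact step $v$ by a vector of norm at most $\sqrt\delta\,\|v\|_g$, where $\delta<1$. This is condition (3.1) of [1]. Then

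$$\Delta'\le9\kappa\Delta,\qquad\kappa=\frac{1+\sqrt\delta}{1-\sqrt\delta}. \tag{4.1}$$

To see this, note that an approximate step with error $w$ removes the energy $\|v\|_g^2-\|w\|_g^2\ge\|v+w\|_g^2/\kappa$. The norms of the competing steps therefore have sum at most $\sqrt{k\kappa\Delta'}$. Those of the r.o.p. have sum at most $\sqrt{k\Delta}$.

One of the first $k$ steps of the r.o.p. starts from an iterate $u$ whose residual satisfies $\rho(r)^2\le\Delta/k$. If $y$ is the result of the other process, then

$$\Delta'-\Delta\le E(u)-E(y)\le2r\cdot(y-u)\le2\sqrt{\kappa\Delta\Delta'}+2\Delta,$$

and (4.1) follows. The argument adapts the usual analysis of matching pursuit [13]. It compares energy removed, and says little about digits gained.

## 5. Other Steering Rules

By an *on-line rule* we mean a deterministic rule that chooses the next group for exact relaxation from the partition, the costs, the diagonal blocks, and all residual vectors seen so far. It may also know $k$ and $\eta$. It learns about $B$ only through the residuals.

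**Theorem 2.** *Let $0<\eta\le\frac19$ and $k=3\lfloor\log_3(1/\eta)\rfloor$. For every on-line rule there is a partitioned Stieltjes system, with unit costs and $b\ge0$, on which*

$$V(r)>V(b)^\eta\,V_k^*(b)^{1-\eta}$$

*after any number of steps less than $\frac19k\log_3(1/\eta)$.*

*Proof.* Put $L=k/3\ge2$, $\beta=L^2$ and $a_l=\beta^{3^{L-l}}$. The unknowns are the pairs $(l,j)$ with $1\le l,j\le L$, and we call $l$ the level. For each $j$ there are two groups, one containing the $(l,j)$ with $l$ odd and one those with $l$ even.

Indices $j_1,\dots,j_{L-1}$ will be chosen below. The matrix $A$ has unit diagonal. For every $j$, the two elements joining $(l,j_l)$ and $(l+1,j)$ equal $-a_{l+1}/a_l$. All other elements vanish. Then $D=I$, and the row sums of $B$ are at most $(L+1)\beta^{-2}<\frac12$. Thus $A$ is a Stieltjes matrix and $V(r)\le2\,r\cdot r$.

Let $b$ equal $a_1$ on level 1 and zero elsewhere. Then $V(b)\le2La_1^2\le\beta^{3^L}$.

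Consider the ordering that relaxes the groups of $(1,j_1),\dots,(L-1,j_{L-1})$ in turn, and then all $2L$ groups once. It has fewer than $k$ steps. Its result is a subsolution lying above the vector $z$ that equals $a_l$ on level $l$.

The residual of $z$ is $L/a_{l+1}\le1/L$ at $(l,j_l)$ and zero elsewhere. By (2.2), $V_k^*(b)\le E(z)\le1$. Since $3^L\eta\le1$,

$$V(b)^\eta V_k^*(b)^{1-\eta}\le\beta. \tag{5.1}$$

We now choose the indices. Say that level 1 is open from the start, and that level $l+1$ opens when the unknown $(l,j_l)$ first becomes non-zero. Until that moment the elements joining level $l$ to level $l+1$, and all deeper ones, have no effect on the residuals.

Given $j_1,\dots,j_{l-1}$, run the rule with those elements deleted. Among the $L$ groups meeting level $l$, take the one whose first relaxation after the opening of level $l$ comes last, or one that is never relaxed after that time. Let $j_l$ be its index. On the resulting matrix at least $L$ steps separate successive openings. Hence level $L$ is not open before step $L(L-1)$.

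At any earlier time let $l<L$ be the deepest open level. By induction $u_{(i,j_i)}\ge a_i$ for $i<l$, while $u_{(l,j_l)}=0$. The residual at $(l,j_l)$ is therefore at least $a_l$, and $V(r)\ge a_l^2>\beta$.

The theorem follows from (5.1), because $L(L-1)\ge\frac19k(L+1)>\frac19k\log_3(1/\eta)$. ∎

Thus an r.o.p. with fixed $\tau$ has the best guarantee of the form (3.1) available to an on-line rule, up to a constant factor and for all $\eta$ at once.

## 6. Convergence Rate

For an infinite process let $r_K$ be the last residual reached with work at most $K$. Define its rate by

$$R=\liminf_{K\to\infty}\frac1{2K}\log\frac1{V(r_K)} .$$

The rate (7.1) of [1] corresponds, apart from normalization, to the infimum of $R$ over the initial vectors.

Assume $B\ne0$. Given numbers $a_g>0$, let $M(a)$ be the matrix $D^{-1}B$ with the rows of each group $g$ multiplied by $\exp(a_g)$. Put

$$\Gamma=\inf\Big\{\sum_g\frac{c_g}{a_g}\ :\ M(a)\text{ has spectral radius less than }1\Big\}. \tag{6.1}$$

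The logarithm of this spectral radius is convex in $a$ by Kingman's theorem [14], so (6.1) is a convex program.

**Theorem 3.** *Let $A$ be a Stieltjes matrix, with any partition and costs, and let $B\neq0$. If $b>0$, every ordering of exact relaxations has $R\le C/\Gamma$. For every $b$, every r.o.p. with parameter $\tau$ has $R\ge\tau^2/(C\Gamma)$.*

*Proof.* We begin with the second statement. Let $a$ be admissible in (6.1), and let $w=(I-M(a))^{-1}\mathbf 1$, where $\mathbf 1$ is the vector of ones. Then $w>0$, and $D^{-1}Bw\le\exp(-a_g)w$ on $g$.

Relax $g$ at the times $0,a_g,2a_g,\dots$, breaking ties arbitrarily. A relaxation replaces the error $x$ by $D^{-1}Bx$ on $g$. If $|x|\le\mu w$ initially, induction over the steps gives $|x|\le\mu\exp(-t)w$ at time $t$. The work up to time $t$ is at most $\sum c_g(1+t/a_g)$. Consequently

$$\liminf_{k\to\infty}\frac1{2k}\log\frac1{V_k^*(|b|)}\ge\frac1\Gamma .$$

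Theorem 1 with $\eta=\frac12$ now gives $R\ge\tau^2/(C\Gamma)$.

For the first statement fix $b>0$. It suffices to find an absolute constant $\gamma>0$ such that, for all large $m$, an ordering of work $k$ that reaches $V(r)\le16^{-m}$ must have $k\ge\gamma m\Gamma$.

For large $m$ such an ordering relaxes every group, since an unrelaxed group keeps a residual at least $b_g$. Its result $y$ therefore satisfies $Dy\ge b$. Put $a_g=\gamma\lambda_g$, with $\lambda_g=m/k_g$. Then $\sum c_g/a_g=k/(\gamma m)$, so we need only show that $a$ is admissible.

Suppose it is not. By the Perron–Frobenius theorem there are $\mu\ge1$ and $\xi\ge0$, $\xi\ne0$, such that

$$B\xi=\mu\exp(-a_g)D\xi\quad\text{on each }g. \tag{6.2}$$

Normalize $\xi\cdot A\xi$ to a positive constant, depending only on the partitioned matrix and on $b$, which is small enough to ensure $B\xi\le b$.

Apply Lemma 3 to $\varphi=(B\xi-2^mr)_+$. We have $B\xi\le\varphi+2^mr$, $\|r\|_{g*}^2\le16^{-m}$ and $\lambda_g\le m$. Hence, with an absolute constant $C_1$,

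$$\sum_g\lambda_g2^{\lambda_g/4}\|B\xi\|_{g*}^2\le C_1\,\xi\cdot A\xi+o(1)\qquad(m\to\infty), \tag{6.3}$$

uniformly over the orderings.

If $\gamma\le\frac18\log2$, then by (6.2) the left side of (6.3) is at least $\sum\lambda_g\|\xi\|_g^2$. Also by (6.2),

$$\xi\cdot A\xi=\sum_g\big(1-\mu\exp(-a_g)\big)\|\xi\|_g^2\le\gamma\sum_g\lambda_g\|\xi\|_g^2 .$$

Thus $(\gamma^{-1}-C_1)\,\xi\cdot A\xi\le o(1)$. If also $\gamma<1/C_1$, this contradicts the normalization for large $m$. ∎

## 7. Examples

Three examples show that the main hypotheses of Theorem 1 cannot simply be omitted. In each the costs are one, $\tau=1$, and two suitably chosen steps solve the system exactly. A bound of the form (3.1) in terms of $V_2^*(b)=0$ would force the r.o.p. to terminate within an absolute number of steps.

**Overlapping groups.** Let $A=I$. Arrange the unknowns in 2 rows and $T$ columns, and let $b=2^{-j/2}$ in column $j$. Take all rows and columns as groups. Relaxing the two rows solves the system.

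After $j-1$ columns have been relaxed, column $j$ offers the decrease $2^{1-j}$, and every other group offers less. The r.o.p. therefore takes $T$ steps, although each unknown lies in only two groups. This is the standard bad case for greedy set covering.

**Residuals of mixed sign.** Let the groups be single points, and let

$$A=\begin{bmatrix}1&-\frac35&0\\-\frac35&1&-\frac35\\0&-\frac35&1\end{bmatrix},\qquad b=\begin{bmatrix}1\\-\frac65\\1\end{bmatrix}.$$

The solution $(1,0,1)^T$ is reached by relaxing the first and third unknowns. The r.o.p. begins with the second, after which the error is $(1,\frac65,1)^T$. A strictly positive error stays strictly positive under every further relaxation, so the process never terminates. Hence $V_k^*(|b|)$ cannot be replaced by $V_k^*(b)$ in (3.1).

**Positive off-diagonal elements.** Change the sign of the second unknown and of the second equation in the last example. The matrix remains positive definite, the initial residual becomes positive, and the r.o.p. still does not terminate. Theorem 1 therefore does not extend to all positive definite matrices, although (4.1) does.
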